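# A Sharp Connectivity Threshold for Hermitian Matrix Rank-One Decomposition with Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study partial rank-one decompositions with arbitrarily many Hermitian constraints. After a normalization, one is given $d$ Hermitian matrices of order $n$, the identity among them, and seeks $k\ge 2$ orthonormal vectors on whose span every matrix compresses to a scalar. The scalars are not prescribed. We determine, up to an additive term depending only on $k$, the dimension from which the solution set is always nonempty and connected. The threshold is $\theta_kd$, where $\theta_2=1$ and $\theta_k=k-\frac1{2k}$ for $k\ge3$.

For $n>\theta_kd$ a solution exists and the least squares formulation has no spurious local minimizer. For $n>\theta_kd+(q+1)k(k+1)/2$ the solution set is $q$-connected. For $k\ge3$ and large $d$, the opposite holds a bounded distance below $\theta_kd$: spurious minimizers occur, and any given compact real algebraic set can be a union of components of the space of solution subspaces. As applications, we obtain quantum codes for general noise whose dimension is within one of the best possible guarantee, and a form of Turán's theorem for the entanglement-assisted zero-error capacity. The exact threshold for existence alone remains open for $k\ge3$.

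**Keywords:** Hermitian matrix, matrix rank-one decomposition, joint higher rank numerical range, connectivity, quantum error correction.

**Mathematics Subject Classification:** 15A60, 90C26, 14P25, 81P73.

## 1 Introduction

The matrix rank-one decomposition technique of Sturm and Zhang [19], Huang and Zhang [9], and Ai, Huang and Zhang [1] splits a positive semidefinite matrix into rank-one terms on which a few given forms take equal values. In the Hermitian case it handles two forms completely, and a third on all terms but two. These results are closely tied to the convexity of the joint numerical range [2], and they stop where convexity stops. We ask what survives when the number of forms is arbitrary.

With many forms the common values cannot be prescribed (Example 2 below), so we leave them free. In return we require that the cross terms vanish. After a congruence, the problem reads as follows. Given Hermitian matrices $A_1=I,A_2,\dots,A_d$ of order $n$, find $V\in\mathbf C^{n\times k}$ and reals $c_i$ with
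$$V^{\rm H}V=I_k,\qquad V^{\rm H}A_iV=c_iI_k,\quad i=1,\dots,d. \tag{1.1}$$
The attainable vectors $c$ form the *joint rank-$k$ numerical range*. System (1.1) is also the Knill–Laflamme condition [10] for the range of $V$ to be a quantum error correcting code.

Knill, Laflamme and Viola [11] used Tverberg's theorem [21] to solve (1.1) when $n$ is of order $kd^2$. In the version of Li and Poon [12], the condition is $n\ge(k-1)d^2$. Weaver [22] conjectured that $n>(k-1)d$ suffices. This holds for $d\le3$ [13], and Liu [14] recently proved it for $k=2$. As for the geometry, Li and Poon [12] showed that the joint rank-$k$ numerical range is star-shaped, hence connected, when $n\ge((d+1)k-1)d^2$.

In the current paper we replace these quadratic and cubic conditions by linear ones, and we find the exact coefficient for connectivity. For $k\ge3$ the coefficient is $k-\frac1{2k}$, which is larger than the value $k-1$ in Weaver's conjecture. We do not settle that conjecture for $k\ge3$. Our examples show that it cannot be proved by excluding positive local minima of the least squares function.

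Several ideas come from earlier work. Roudneff [18] proved Tverberg's theorem by minimizing a sum of squares. Liu [14] ruled out a positive minimum for $k=2$ by adding the curvatures along four variations built from the Pauli matrices. The existence statement for $k=2$ is Liu's, and our treatment of that case uses this idea. Deducing connectivity from the Morse indices of a squared norm is Bott's method [5] for the Lefschetz theorem. The analysis of our algorithm is of the type used by Bárány and Onn [3], and the realization of arbitrary algebraic sets is in the spirit of Mnëv [16]. The new ingredients are a family of variations for $k\ge3$, and a rigidity lemma showing that this family gives the best possible coefficient.

This paper is organized as follows. Section 2 states three theorems, and Section 3 proves them. Section 4 gives two applications in communication. Section 5 draws consequences for joint numerical ranges and for the topology of the solution set. Section 6 describes the algorithm.

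**Notation.** We write $\mathcal H^n$ for the Hermitian matrices of order $n$, $\mathcal H^n_+$ for the positive semidefinite ones, and $\boldsymbol i$ for the imaginary unit. We put $Y\bullet Z={\rm Re}\,{\rm tr}\,Y^{\rm H}Z$, and $\|\cdot\|$ is the corresponding norm. A matrix is *scalar* if it is a multiple of the identity. For $H\in\mathcal H^k$, its traceless part is $(H)_0=H-({\rm tr}\,H/k)I_k$. The expression "$Y+{\rm h.c.}$" means $Y+Y^{\rm H}$. A space is *$q$-connected* if it is nonempty and path connected, and its homotopy groups $\pi_1,\dots,\pi_q$ vanish.

## 2 The Main Results

Throughout, $k\ge2$, and a *$d$-tuple* is $A=(A_1,\dots,A_d)$ with $A_i\in\mathcal H^n$ and $A_1=I$. Linear independence is not required. Put
$$\theta_2=1,\qquad \theta_k=k-\frac1{2k}\quad(k\ge3).$$
Let $\mathcal Z_k(A)$ be the set of solutions $V$ of (1.1). Let $\mathcal C_k(A)$ be the set of their ranges, a subset of the Grassmannian. Let $\Lambda_k(A)$ be the set of the corresponding vectors $c$. The least squares function is
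$$f(V)=\sum_{i=1}^d\big\|(V^{\rm H}A_iV)_0\big\|^2 .$$
Its zero set on the sphere $\mathbb S=\{V\in\mathbf C^{n\times k}:\|V\|=1\}$ is $k^{-1/2}\mathcal Z_k(A)$.

The first theorem gives existence and the resulting decomposition.

**Theorem 2.1.** *If $n>\theta_kd$, then $\mathcal Z_k(A)\ne\emptyset$ for every $d$-tuple $A$.*

*Consequently, let $X\in\mathcal H^n_+$ have rank $r>\theta_k(m+1)$, and let $F_1,\dots,F_m\in\mathcal H^n$. Then there are reals $c_1,\dots,c_m$ and a decomposition*
$$X=\sum_{a=1}^kx_ax_a^{\rm H}+X',\qquad X'\succeq0,\quad {\rm rank}\,(X')=r-k,$$
*such that $F_i\bullet x_ax_a^{\rm H}=c_i$ for all $i,a$, and $x_a^{\rm H}F_ix_b=0$ for all $i$ and $a\ne b$.*

The second theorem describes the whole solution set.

**Theorem 2.2.** *Let $A$ be any $d$-tuple.*

*(i) If $n>\theta_kd$, then every local minimizer of $f$ on $\mathbb S$ is a zero of $f$.*

*(ii) If $q\ge0$ is an integer and $n>\theta_kd+(q+1)k(k+1)/2$, then $\mathcal Z_k(A)$ is $q$-connected. In particular, $\mathcal C_k(A)$ and $\Lambda_k(A)$ are path connected.*

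The third theorem shows that for $k\ge3$ the coefficient $\theta_k$ cannot be lowered in either part of Theorem 2.2.

**Theorem 2.3.** *Suppose $k\ge3$.*

*(i) Let $\Gamma\subset\mathbf R^\ell$ be a compact set defined by $h$ polynomial equations of degree at most two. If*
$$(\ell+1)k\le n\le\theta_k\,(d-k^2-2k-2\ell-h),$$
*then there is a $d$-tuple $A$ such that $\mathcal C_k(A)$ has an open and closed subset homeomorphic to $\Gamma$.*

*(ii) If $2k\le n\le\theta_k(d-k^2-2k-3)$, then there is a $d$-tuple for which $\Lambda_k(A)$ is disconnected. There is also a $d$-tuple for which $f$ has both a zero on $\mathbb S$ and a local minimizer on $\mathbb S$ with positive value.*

Every compact real algebraic set is homeomorphic to a set $\Gamma$ as in (i): introduce a new variable for each monomial up to the required degree.

Before turning to the proofs, we give two known examples that explain the form of the statements. Example 1 shows in particular that $\theta_2=1$ is best possible. Example 2 shows that no assumption on the dimension can restore convexity or allow the values $c_i$ to be prescribed.

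**Example 1** ([22]). Let $n\le(k-1)d$. Write $I$ as a sum of $d$ orthogonal projections of rank at most $k-1$, and choose a $d$-tuple with the same span. A scalar $k\times k$ compression of such a projection is singular, hence zero. Summing gives $V^{\rm H}V=0$, so (1.1) has no solution.

**Example 2** (cf. [1, 12]). Let $n\ge2k$. Let $A_2,\dots,A_5$ be the matrices $(H\otimes I_k)\oplus0$, where $H$ runs over $I_2$ and the three Pauli matrices. Let $V_1,V_2$ be the first two $k\times k$ blocks of a solution of (1.1). Then $[V_a^{\rm H}V_b]_{a,b}=\rho\otimes I_k$ for some $\rho\in\mathcal H^2_+$. The left side has rank at most $k$, so ${\rm rank}\,(\rho)\le1$. This means $c_2^2=c_3^2+c_4^2+c_5^2$.

The slice $c_2=1$ of $\Lambda_k(A)$ is therefore a sphere, every point of which is attained with $V_1,V_2$ scalar. Hence $\Lambda_k(A)$ is not convex. The averages $c_i={\rm tr}\,A_i/n$ are not attained.

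## 3 Proofs of the Main Results

The proofs rest on two lemmas. For $V\in\mathbf C^{n\times k}$, define the real linear space
$$T(V)=\{W\in\mathbf C^{n\times k}:\ V^{\rm H}A_iW+{\rm h.c.}\ \text{is scalar for all } i\}$$
and the real quadratic form
$$M_V(W)=\sum_{i=1}^d(V^{\rm H}A_iV)_0\bullet W^{\rm H}A_iW .$$
For $W\in T(V)$ and real $t$, the traceless part of $(V+tW)^{\rm H}A_i(V+tW)$ has no term linear in $t$. Hence
$$f(V+tW)=f(V)+2t^2M_V(W)+t^4f(W). \tag{3.1}$$

**Lemma 3.1.** *Suppose $n>\theta_kd$, and let $V\in\mathbf C^{n\times k}$ be arbitrary. There are a real vector space $\mathcal P$ with $\dim\mathcal P\ge2(n-\theta_kd)$, and real linear maps $\phi_1,\dots,\phi_J:\mathcal P\to T(V)$ with $J\le k(k+1)$, such that:*

*(a) if $\phi_jp=0$ for all $j$, then $p=0$;*

*(b) $\sum_j(\phi_jp)^{\rm H}B\,(\phi_jp)$ is scalar for all $p\in\mathcal P$ and $B\in\mathcal H^n$.*

*In particular,*
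$$\sum_{j=1}^JM_V(\phi_jp)=0\qquad\text{for all }p\in\mathcal P. \tag{3.2}$$

*Proof.* Identity (3.2) follows from (b), because traceless matrices are orthogonal to scalar ones.

*Case 1: $k=2$.* Let $\omega_1=I_2$, and let $\omega_2,\omega_3,\omega_4$ be $\boldsymbol i$ times the Pauli matrices. Their real span $\mathbb Q$ is the algebra of quaternions, and each of its elements has scalar Hermitian part. Put
$$\mathcal P=\{W\in\mathbf C^{n\times2}:V^{\rm H}A_iW\in\mathbb Q\text{ for all }i\},\qquad\phi_jW=W\omega_j .$$
The space $\mathbb Q$ has real codimension 4 in $\mathbf C^{2\times2}$, so $\dim\mathcal P\ge4(n-d)$. Since $\mathbb Q\,\omega_j=\mathbb Q$, the maps take values in $T(V)$. Property (a) is clear. Property (b) follows from $\sum_j\omega_j^{\rm H}C\omega_j=2({\rm tr}\,C)I_2$.

*Case 2: $k\ge3$.* Let $Y=[A_1V,\dots,A_dV]\in\mathbf C^{n\times kd}$, and write ${\rm rank}\,(Y)=kd-s$. The space ${\rm Null}(Y^{\rm H})$ has real dimension $2(n-kd+s)$. Put
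$$\mathcal U=\{u\in\mathbf R^d:\ u\otimes e_a\in{\rm Range}(Y^{\rm H}),\ a=1,\dots,k\}.$$
Each of these $k$ conditions consists of $s$ complex linear equations. Therefore
$$\dim\mathcal U\ge\max\{0,\,d-2ks\}\ge\frac{d-2ks}{k}.$$
Thus $\mathcal P={\rm Null}(Y^{\rm H})\times\mathcal U$ satisfies
$$\dim\mathcal P\ge2(n-kd+s)+\frac dk-2s=2(n-\theta_kd).$$

For $u\in\mathcal U$ let $Z_u=(Y^{\rm H})^\dagger(u\otimes I_k)$, where $\dagger$ denotes the pseudo-inverse. Then $Z_u$ is linear in $u$, and
$$V^{\rm H}A_iZ_u=u_iI_k,\qquad i=1,\dots,d. \tag{3.3}$$
Choose an orthonormal basis $H_1,\dots,H_{k^2}$ of $\mathcal H^k$, and define
$$\phi_a(w,u)=we_a^{\rm T}\quad(1\le a\le k),\qquad\phi_{k+j}(w,u)=\boldsymbol i\,Z_uH_j\quad(1\le j\le k^2).$$
We have $V^{\rm H}A_iwe_a^{\rm T}=0$. By (3.3), $V^{\rm H}A_i(\boldsymbol iZ_uH_j)=\boldsymbol iu_iH_j$, which is skew-Hermitian. So all the maps take values in $T(V)$.

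If all of them vanish at $(w,u)$, then $w=0$ and $Z_u=0$, and (3.3) gives $u=0$. This proves (a). Finally, $\sum_jH_jCH_j=({\rm tr}\,C)I_k$ for every $C$. Hence the sum in (b) equals $(w^{\rm H}Bw+{\rm tr}\,Z_u^{\rm H}BZ_u)I_k$. □

The second lemma is the converse construction. Fix an orthonormal basis $\sigma_1,\dots,\sigma_{k^2-1}$ of the traceless matrices in $\mathcal H^k$.

**Lemma 3.2.** *Suppose $k\ge3$, $p=2ks$ and $0\le N\le s(2k^2-1)$, where $s\ge0$ is an integer. There are $G_1,\dots,G_p\in\mathbf C^{k\times N}$ and $B_1,\dots,B_{k^2-1}\in\mathcal H^N$ with the following property. If $W\in\mathbf C^{N\times k}$ is nonzero and $G_iW+{\rm h.c.}$ is scalar for all $i$, then*
$$\sum_\alpha\sigma_\alpha\bullet W^{\rm H}B_\alpha W>0 .$$

Its proof is independent of the rest of this section and is given in Appendix A.

### 3.1 Proof of Theorem 2.1

By scaling, we may assume that each $A_i$ has spectral norm at most one. Then $f(W)\le d$ whenever $\|W\|=1$.

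We construct a sequence starting from $V_0=0$. Given $V_t$, apply Lemma 3.1 and take $p\ne0$. By (a) and (3.2), some $W=\phi_jp$ is nonzero and satisfies $M_{V_t}(W)\le0$. Multiply it by a real number so that $\|W\|=1$ and $V_t\bullet W\ge0$. Put $V_{t+1}=V_t+W$. By (3.1),
$$f(V_{t+1})\le f(V_t)+d,\qquad\|V_{t+1}\|^2\ge\|V_t\|^2+1 .$$
Since $f$ is homogeneous of degree four, we obtain
$$f\big(V_t/\|V_t\|\big)\le d/t,\qquad t\ge1. \tag{3.4}$$
By compactness, $f$ has a zero on $\mathbb S$.

For the second statement write $X=RR^{\rm H}$ with $R\in\mathbf C^{n\times r}$. Apply the first statement to the $(m+1)$-tuple $(I_r,R^{\rm H}F_1R,\dots,R^{\rm H}F_mR)$, and let $V$ be a solution. Put $x_a=RVe_a$. Then $X'=R(I_r-VV^{\rm H})R^{\rm H}$ is positive semidefinite of rank $r-k$, and the required equations are those of (1.1). □

### 3.2 Proof of Theorem 2.2

Let $V$ be a critical point of $f$ on $\mathbb S$ with $f(V)>0$. We first bound the number of negative eigenvalues of the Hessian at $V$.

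The function $F(U)=f(U)/\|U\|^4$ is constant on rays and agrees with $f$ on $\mathbb S$. So $V$ is a critical point of $F$. For $W\in T(V)$, (3.1) shows that the derivative of $F$ along $W$ is $-4f(V)\,V\bullet W$. Hence $V\bullet W=0$, and $T(V)$ is tangent to $\mathbb S$. Expanding
$$F(V+tW)=\frac{f(V)+2t^2M_V(W)+t^4f(W)}{(1+t^2\|W\|^2)^2}$$
shows that the Hessian, restricted to $T(V)$, is
$$\mathsf h(W)=4\big(M_V(W)-f(V)\|W\|^2\big).$$

Let $\nu$ be the number of negative eigenvalues of $\mathsf h$ on $T(V)$. There is a subspace $T_+$ of codimension $\nu$ in $T(V)$ on which $\mathsf h\ge0$. The vectors $p\in\mathcal P$ with $\phi_jp\in T_+$ for all $j$ form a subspace of codimension at most $J\nu$. For such $p$, (3.2) gives
$$0\le\sum_j\mathsf h(\phi_jp)=-4f(V)\sum_j\|\phi_jp\|^2,$$
so $p=0$ by (a). Therefore $J\nu\ge\dim\mathcal P$, and
$$\nu\ge\frac{2(n-\theta_kd)}{k(k+1)} . \tag{3.5}$$

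If $n>\theta_kd$, then $\nu\ge1$, so $V$ is not a local minimizer. This proves (i).

Under the assumption of (ii), (3.5) gives $\nu\ge q+2$ at every critical point with positive value. Such points exist, because $f$ is positive at every matrix of rank one. In particular $\dim\mathbb S\ge q+2$, so $\mathbb S$ is $q$-connected.

The polynomial $f$ has finitely many critical values on $\mathbb S$. Choose $\delta>0$ smaller than all the positive ones, and put $\mathbb S_\delta=\{V\in\mathbb S:f(V)\le\delta\}$. For $\delta$ small enough, the inclusion of the zero set of $f$ into $\mathbb S_\delta$ is a homotopy equivalence. This holds for every nonnegative polynomial on a compact real algebraic set [8].

The critical points outside $\mathbb S_\delta$ form a compact set disjoint from $\mathbb S_\delta$. Perturb $f$ near this set to a function $g$ all of whose critical points outside $\mathbb S_\delta$ are nondegenerate. If the perturbation is small enough in the $C^2$ norm, then $\{g\le\delta\}=\mathbb S_\delta$, and each of these critical points has index at least $q+2$. Indeed, otherwise a sequence of perturbations tending to zero would produce in the limit a critical point of $f$ with $f\ge\delta$ and at most $q+1$ negative eigenvalues.

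By Morse theory [15, §3], $\mathbb S$ is obtained from $\mathbb S_\delta$, up to homotopy, by attaching cells of dimension at least $q+2$. The inclusion $\mathbb S_\delta\subset\mathbb S$ thus induces bijections on $\pi_0,\dots,\pi_q$. Hence $\mathbb S_\delta$ is $q$-connected, and so is $\mathcal Z_k(A)$. The sets $\mathcal C_k(A)$ and $\Lambda_k(A)$ are continuous images of $\mathcal Z_k(A)$, so they are path connected. □

### 3.3 Proof of Theorem 2.3

(i) Put
$$N=n-(\ell+1)k,\qquad s=\Big\lceil\frac N{2k^2-1}\Big\rceil,\qquad p=2ks,$$
and take $G_i$ and $B_\alpha$ from Lemma 3.2. Split the rows of $V\in\mathbf C^{n\times k}$ into blocks $P,Q_1,\dots,Q_\ell\in\mathbf C^{k\times k}$ and $W\in\mathbf C^{N\times k}$. Write $Q_0=P$ and $D=e_1e_1^{\rm T}\in\mathcal H^k$. Write each defining polynomial of $\Gamma$ as $g(t)=\sum_{j,l=0}^\ell g_{jl}t_jt_l$, with $t_0=1$ and $(g_{jl})$ real symmetric.

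We specify the matrices of the tuple through their compressions $V^{\rm H}A_iV$:

1. $V^{\rm H}V$ and $P^{\rm H}P$;
2. $P^{\rm H}G_iW+{\rm h.c.}$, for $i=1,\dots,p$;
3. $W^{\rm H}B_\alpha W$, for $\alpha=1,\dots,k^2-1$;
4. $P^{\rm H}Q_j+{\rm h.c.}$, $\ \boldsymbol iP^{\rm H}Q_j+{\rm h.c.}$ and $\boldsymbol iP^{\rm H}DQ_j+{\rm h.c.}$, for $j=1,\dots,\ell$;
5. $\sum_{j,l}g_{jl}Q_j^{\rm H}DQ_l$, for each of the $h$ polynomials $g$.

Since $\theta_k=(2k^2-1)/(2k)<k$, we have
$$p<N/\theta_k+2k<n/\theta_k-(\ell+1)+2k .$$
The number of matrices is therefore
$$p+k^2+1+3\ell+h<n/\theta_k+k^2+2k+2\ell+h\le d .$$
We complete the tuple with zero matrices.

Let $V$ solve (1.1) with $P\ne0$. By item 1, $P$ is a positive multiple of a unitary matrix. Replacing $V$ by $VP^{-1}$ keeps its range and keeps all compressions scalar. So we may assume $P=I_k$.

By item 2, every $G_iW+{\rm h.c.}$ is scalar. By item 3, $\sum_\alpha\sigma_\alpha\bullet W^{\rm H}B_\alpha W=0$. Lemma 3.2 now forces $W=0$.

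The first two expressions in item 4 give $Q_j=t_jI_k$ with $t_j\in\mathbf C$. The third then equals $-2({\rm Im}\,t_j)D$, so $t_j$ is real. Item 5 becomes $g(t)D$, so $t\in\Gamma$.

Conversely, for each $t\in\Gamma$, the blocks $P=I_k$, $Q_j=t_jI_k$, $W=0$ make every compression scalar. The ranges of these matrices depend continuously and injectively on $t$. As $\Gamma$ is compact, they form a closed subset of $\mathcal C_k(A)$ homeomorphic to $\Gamma$. This subset is also open, because it is defined by $P\ne0$.

(ii) Take $\ell=h=1$ and $g(t)=t^2-t$, so that $\Gamma=\{0,1\}$. On the solutions of (1.1), the scalar $P^{\rm H}P$ takes the value $1$ at $t=0$ and the value $1/2$ at $t=1$. Its only other possible value is $0$. Hence $\Lambda_k(A)$ is disconnected.

For the last statement, replace item 3 by $W^{\rm H}B_\alpha W+\varepsilon Q_1^{\rm H}\sigma_\alpha Q_1$, and call the resulting least squares function $f_\varepsilon$. Let $\varepsilon>0$. For a zero of $f_\varepsilon$ with $P=I_k$, we still get $Q_1=tI_k$ with $t\in\{0,1\}$, and now
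$$\sum_\alpha\sigma_\alpha\bullet W^{\rm H}B_\alpha W+\varepsilon t^2(k^2-1)=0 .$$
By item 2 and Lemma 3.2, this forces $W=0$ and $t=0$. Thus the zero with $t=0$ survives, but $f_\varepsilon$ has no zero in the compact set
$$K=\{V\in\mathbb S:\ 1/4\le\|P\|^2\le3/4\}.$$
The function $f_0$ vanishes at an interior point of $K$ and is positive on the boundary of $K$. For small $\varepsilon>0$, the minimum of $f_\varepsilon$ over $K$ is therefore attained in the interior. It is a local minimum on $\mathbb S$ with positive value. □

## 4 Applications in Communication

In this section we apply the theorems to a quantum channel on $\mathbf C^n$ with Kraus operators $K_1,K_2,\dots$. Let $d$ be the dimension of the complex span of the products $K_a^{\rm H}K_b$. This span has a Hermitian basis $A_1=I,A_2,\dots,A_d$. By [10], a $k$-dimensional subspace can be recovered exactly after the channel if and only if it belongs to $\mathcal C_k(A)$. Such a subspace is called a *code*.

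### 4.1 Application in the Design and Deformation of Quantum Codes

**Corollary 4.1.** *For every such channel the following hold.*

*(i) If $n\ge d$, there is a code of dimension $\lfloor n/d\rfloor$.*

*(ii) If $k=\lceil n/d\rceil\ge2$ and $kd-n<d/(2k)$, there is a code of dimension $k$.*

*(iii) If $n>\theta_kd+k(k+1)/2$, any two $k$-dimensional codes are joined by a continuous path of $k$-dimensional codes.*

*Proof.* Every line is a code. For $k\ge2$ we have $\theta_k\le k-\frac1{2k}$, so (i) and (ii) follow from Theorem 2.1. Part (iii) is Theorem 2.2 with $q=0$. □

Take the projections of Example 1 as Kraus operators. This shows that no guarantee in terms of $n$ and $d$ can exceed $\lceil n/d\rceil$. Thus (i) is within one of the optimum, and (ii) confirms Weaver's conjecture in the stated range. Part (iii) says that a code can be deformed into any other while remaining exactly correctable throughout.

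### 4.2 Application in Entanglement-Assisted Zero-Error Communication

Suppose now that the sender and the receiver may share an entangled state. Let $\tilde\alpha$ be the largest number of classical messages that one use of the channel can carry without error. Let $C_{0E}$ be the corresponding capacity, in bits per use [7].

**Theorem 4.2.** *For every such channel,*
$$\tilde\alpha\ge\Big\lfloor\frac n{2\lceil\sqrt d\,\rceil}\Big\rfloor^2,\qquad C_{0E}\ge\log_2\frac{n^2}d .$$

*Proof.* Put $b=\lceil\sqrt d\,\rceil$ and $k=\lfloor n/(2b)\rfloor$. For the first bound we may assume $k\ge2$. On $\mathbf C^n\otimes\mathbf C^b$ consider the matrices $A_i\otimes I_b$, together with the matrices $I_n\otimes H$, where $H$ runs over a basis of the traceless matrices in $\mathcal H^b$. There are fewer than $2b^2$ of them, and $nb\ge2kb^2$. Theorem 2.1 gives an isometry $V:\mathbf C^k\to\mathbf C^n\otimes\mathbf C^b$ that compresses all of them to scalars.

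It follows that $V^{\rm H}(I_n\otimes C)V={\rm tr}(\rho C)I_k$ for every $b\times b$ matrix $C$, where $\rho\succeq0$ has trace one. Write $\rho=\sum_j\lambda_jy_jy_j^{\rm H}$ in an orthonormal basis, and write $V\psi=\sum_jV_j\psi\otimes y_j$. Then $V_j^{\rm H}V_l=\delta_{jl}\lambda_jI_k$.

Using only the indices with $\lambda_j>0$, the map $E:\psi\otimes e_j\mapsto\lambda_j^{-1/2}V_j\psi$ is therefore an isometry, and
$$V\psi=(E\otimes I_b)\Big(\psi\otimes\sum_j\sqrt{\lambda_j}\,e_j\otimes y_j\Big).$$
So the sender can prepare $V\psi$ by acting only on $\psi$ and on the sender's half of a shared state. The range of $V$ is a code for the channel tensored with the identity, so the receiver recovers the $k$-dimensional input exactly. Superdense coding [4] then transmits $k^2$ messages.

For $t$ uses of the channel, $n$ and $d$ become $n^t$ and $d^t$. If $d<n^2$, the second bound follows from the first by letting $t\to\infty$. If $d=n^2$, it is trivial. □

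For a classical channel whose confusability graph has $n$ vertices and $e$ edges, one has $d=n+2e$. In that case $n^2/d$ is Turán's lower bound [20] for the independence number. If the graph is a disjoint union of equal cliques, the channel is equivalent for this purpose to a noiseless classical channel with $n^2/d$ symbols. The capacity bound is then attained.

## 5 Theoretical Implications of the New Results

### 5.1 Joint numerical ranges

Let $n_k(d)$ be the least integer such that $\Lambda_k(A)$ is nonempty and connected for every $d$-tuple of every order $n\ge n_k(d)$.

**Theorem 5.1.** *We have $d+1\le n_2(d)\le d+4$. For $k\ge3$ and $d\ge k^2+2k+6$,*
$$\theta_k(d-k^2-2k-3)<n_k(d)\le\theta_kd+\frac{k(k+1)}2+1 .$$
*In particular, $n_k(d)/d\to\theta_k$ as $d\to\infty$, for each $k\ge2$.*

*Proof.* The upper bounds follow from Theorem 2.2 with $q=0$. The lower bound for $k=2$ follows from Example 1. For $k\ge3$, the integer $n=\lfloor\theta_k(d-k^2-2k-3)\rfloor$ is at least $\lfloor3\theta_k\rfloor\ge2k$, so Theorem 2.3(ii) applies to it. □

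### 5.2 Statements of Lefschetz and Borsuk–Ulam type

Higher connectivity determines the low homotopy groups of the space of solution subspaces. It also allows one to equalize functions that are not quadratic.

**Theorem 5.2.** *Let $A$ be a $d$-tuple.*

*(i) If $n>\theta_kd+(q+1)k(k+1)/2$, then the inclusion of $\mathcal C_k(A)$ into the Grassmannian of $k$-planes in $\mathbf C^n$ induces isomorphisms on $\pi_1,\dots,\pi_q$.*

*(ii) Let $k$ be prime, let $\ell\ge1$, and let $g:\mathbf C^n\to\mathbf R^\ell$ be continuous. If $n>\theta_kd+\ell k(k^2-1)/2$, then some $[v_1,\dots,v_k]\in\mathcal Z_k(A)$ satisfies $g(v_1)=\dots=g(v_k)$.*

*Proof.* (i) The map $\mathcal Z_k(A)\to\mathcal C_k(A)$ is the restriction of the principal $U(k)$-bundle of orthonormal frames over the Grassmannian. The full frame space is $2(n-k)$-connected, and $2(n-k)\ge q$. So both total spaces are $q$-connected. The two homotopy sequences identify $\pi_i$ of each base with $\pi_{i-1}(U(k))$ for $1\le i\le q$, compatibly with the inclusion.

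(ii) Put $q=(k-1)\ell-1$, so that $\mathcal Z_k(A)$ is $q$-connected. The cyclic group of order $k$ acts freely on it by shifting the columns. Suppose the claim fails. Subtract the mean from $(g(v_1),\dots,g(v_k))$ and normalize. This gives an equivariant map to a $q$-dimensional sphere, on which the action is free because $k$ is prime. By Dold's theorem [6], there is no equivariant map from a $q$-connected free space of a nontrivial finite group to a free complex of dimension at most $q$. This is a contradiction. □

## 6 Algorithm

The proof of Theorem 2.1 is constructive, and we summarize the procedure.

---

**Algorithm 1: Computing an approximate solution as in Theorem 2.1**

**Input:** A $d$-tuple $A$ with spectral norms at most one, an integer $k\ge2$ with $n>\theta_kd$, and $\epsilon>0$.

**Output:** $V\in\mathbf C^{n\times k}$ and $c\in\mathbf R^d$ with $c_1=1$ and $\sum_i\|V^{\rm H}A_iV-c_iI_k\|^2\le\epsilon^2$.

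0) Set $V:=0$.

1) Repeat $\lceil dk^2/\epsilon^2\rceil$ times:

  1.1) Compute a nonzero $p\in\mathcal P$ by solving the linear equations in the proof of Lemma 3.1.

  1.2) Find $j$ such that $W=\phi_jp$ is nonzero and $M_V(W)\le0$.

  1.3) Scale $W$ by a real number so that $\|W\|=1$ and $V\bullet W\ge0$. Set $V:=V+W$.

2) Set $V:=\sqrt k\,V/\|V\|$ and $c_i:={\rm tr}(V^{\rm H}A_iV)/k$. Return $V$ and $c$.

---

The stated accuracy follows from (3.4). Each iteration uses a number of exact arithmetic operations and square roots that is polynomial in $n$, $d$ and $k$. The number of iterations is polynomial in $1/\epsilon$; we do not obtain a bound polynomial in $\log(1/\epsilon)$. We have not studied the behavior of the procedure in floating point arithmetic.

## A Proof of Lemma 3.2

The case $N=0$ is vacuous, so let $N\ge1$. Write vectors of $\mathbf C^p\otimes\mathbf C^k$ as $z=(z_{i,a})$. Let $\mathcal N$ be the subspace defined by the $s$ equations
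$$\sum_{a=1}^k\big(z_{2kj+2a-1,\,a}+\boldsymbol i\,z_{2kj+2a,\,a}\big)=0,\qquad j=0,\dots,s-1 .$$
Its complex dimension is $s(2k^2-1)$. For real $u$, the condition $u\otimes e_a\in\mathcal N$ says that $u_{2kj+2a-1}=u_{2kj+2a}=0$ for all $j$. Hence
$$u\in\mathbf R^p,\quad u\otimes e_a\in\mathcal N\ \text{ for all }a\quad\Longrightarrow\quad u=0. \tag{A.1}$$

Choose an injective complex linear map $G:\mathbf C^N\to\mathcal N$, and let $G_1,\dots,G_p\in\mathbf C^{k\times N}$ be its row blocks. Put
$$T=\{W\in\mathbf C^{N\times k}:\ G_iW+{\rm h.c.}\text{ is scalar for all }i\}.$$

**Lemma A.1.** *Suppose $k\ge3$. If $W_1,\dots,W_J\in T$ satisfy $\sum_jW_j\sigma_\alpha W_j^{\rm H}=0$ for all $\alpha$, then every $W_j$ is zero.*

*Proof.* By complex linearity, $\sum_jW_j\sigma W_j^{\rm H}=0$ for every traceless complex matrix $\sigma$. Take $\sigma=e_be_{b'}^{\rm T}$ and $\sigma=e_be_b^{\rm T}-e_{b'}e_{b'}^{\rm T}$ with $b\ne b'$. We find a matrix $R\in\mathcal H^{pk}_+$ such that
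$$\sum_j(GW_je_b)(GW_je_{b'})^{\rm H}=\delta_{bb'}R\qquad\text{for all }b,b'. \tag{A.2}$$
Clearly ${\rm Range}(R)\subseteq\mathcal N$.

Let $\gamma_{iab}\in\mathbf C^J$ be the vector whose $j$-th entry is $(G_iW_j)_{ab}$, and put $\langle x,y\rangle=\sum_jx_j\bar y_j$. Then (A.2) and the definition of $T$ give
$$\langle\gamma_{iab},\gamma_{i'a'b'}\rangle=\delta_{bb'}R_{ia,i'a'},\qquad\gamma_{iab}=-\bar\gamma_{iba}\quad(a\ne b).$$

Let $a\ne a'$. Since $k\ge3$, there is an index $b\notin\{a,a'\}$, and
$$R_{ia,i'a'}=\langle\gamma_{iab},\gamma_{i'a'b}\rangle=\overline{\langle\gamma_{iba},\gamma_{i'ba'}\rangle}=0 .$$
Next, for any $a\ne b$,
$$R_{ia,i'a}=\langle\gamma_{iab},\gamma_{i'ab}\rangle=\overline{\langle\gamma_{iba},\gamma_{i'ba}\rangle}=\overline{R_{ib,i'b}} .$$
Apply this to the three pairs formed from three distinct indices. It follows that $R_{ia,i'a}$ is real and does not depend on $a$.

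Thus $R=R_0\otimes I_k$ with $R_0$ real. If $u$ is a column of $R_0$, then every $u\otimes e_a$ is a column of $R$, and so lies in $\mathcal N$. By (A.1), $R_0=0$. Now (A.2) gives $GW_j=0$, and hence $W_j=0$, for all $j$. □

**Proof of Lemma 3.2.** If $T=\{0\}$, any choice of the $B_\alpha$ works. Otherwise consider the compact set
$$\Omega=\big\{(W\sigma_\alpha W^{\rm H})_\alpha:\ W\in T,\ \|W\|=1\big\}\subset(\mathcal H^N)^{k^2-1}.$$
Its convex hull is compact. It does not contain the origin: the weights of a convex combination can be absorbed into the matrices $W$, and then Lemma A.1 applies. By the separation theorem [17, §11], there is $(B_\alpha)_\alpha\in(\mathcal H^N)^{k^2-1}$ whose inner product with every point of $\Omega$ is positive. Since
$$B_\alpha\bullet W\sigma_\alpha W^{\rm H}=\sigma_\alpha\bullet W^{\rm H}B_\alpha W,$$
the lemma follows. □
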